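\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\us}{u_{\mathrm s}}
\DeclareMathOperator{\sign}{sign}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title[A short proof of loss of regularity for transonic data]{Why does residual minimization lose regularity for transonic data? A short proof for stationary scalar conservation laws}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Consider the equation $\partial_x f(u)=0$ on $(0,1)$, with a coercive $C^2$ flux satisfying $f''>0$ and compressive transonic boundary data. Esteve-Yag\"ue, Tsai and Osher proved that its least-squares residual functional has a positive, unattained infimum on $H^1$. They also proved that all minimizing sequences converge to one profile outside $H^1$, so that parameters diverge along such a sequence whenever bounded parameters give bounded $H^1$ seminorms. We give a shorter proof of their full theorem. The classical substitution $v=\int^u|f'|$ turns the functional into the Dirichlet energy, and one weighted integration gives the loss of regularity. The proof needs no choice of a sonic crossing, no local analysis of the limit profile, and no weak compactness. Under the same assumptions, it shows that the least squared $H^1$ seminorm of a near-minimizer grows logarithmically as the loss approaches its infimum, and it gives the leading constant.
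\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Least-squares finite element methods and physics-informed neural networks replace a differential equation by the problem of making its residual small~\cite{BG,RPK}. For conservation laws, this replacement can fail even if integration and optimization are exact. Esteve-Yag\"ue, Tsai and Osher~\cite[Theorem~2]{ETO} describe the failure for the stationary equation $\partial_xf(u)=0$, with a strictly convex flux and boundary values on opposite sides of the sonic state. The loss stays away from zero, and its minimizing sequences approach a continuous profile that neither solves the equation nor belongs to $H^1$.

The purpose of this paper is to give a simpler proof of that theorem, with the same hypotheses and all of its conclusions. A proof has to answer three questions:

\medskip\par\noindent\rule{\textwidth}{0.4pt}

\noindent\textbf{Q1:} \emph{How small can the loss be?}

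\noindent\textbf{Q2:} \emph{Why do all minimizing sequences, and their residuals, have the same limits?}

\noindent\textbf{Q3:} \emph{Why must their derivatives become unbounded in $L^2$?}
\par\noindent\rule{\textwidth}{0.4pt}\par\medskip

All three become short computations after a change of the dependent variable.

\subsection*{A motivating example}
Take the Burgers flux $f(u)=u^2/2$, with $u(0)=1$ and $u(1)=-1$. The loss is the Dirichlet energy of $w=u^2/2$. However, $w$ is an inconvenient unknown: it must vanish at an unspecified interior point, and it does not determine the sign of $u$. The signed flux $v=u|u|/2$ has neither defect. It determines $u$, it runs from $\tfrac12$ to $-\tfrac12$, and $|v'|=|w'|$. Therefore
\[
\int_0^1(uu')^2\,dx=\int_0^1(v')^2\,dx=1+\int_0^1(v'+1)^2\,dx .
\]
The last integral measures the distance from $v$ to the line $\tfrac12-x$. In the original variable, this line is the square-root profile $\sign(1-2x)\sqrt{|1-2x|}$.

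\subsection*{Relation to existing work and contributions}

Theorem~\ref{thm:main} below is due to Esteve-Yag\"ue, Tsai and Osher, and their proof is the only earlier one known to us. We regard it as the main theorem of~\cite{ETO}; the other theorem there is a projection formula for linear equations, whose proof already takes only a few lines. Earlier, Chaumet and Giesselmann~\cite{CG} bounded the residual of a smoothed Burgers shock from below by splitting at a sonic point and applying H\"older's inequality. The dependence of the loss on the width of a viscous shock is studied in~\cite{OAGF}, and parameter escape for coercive energies in~\cite{Zuazua}.

The change of variable is not new. The primitive of $|f'|$ appears in the Engquist--Osher numerical flux~\cite{EO}. It is also the scalar form of Temple's singular mapping~\cite{Temple}, which is used to obtain compactness for conservation laws with discontinuous flux; see Towers~\cite{Towers}. Geometrically, it is arclength for the degenerate metric $f'(z)^2\,dz^2$, and our basic identity is the familiar comparison between the energy and the length of a path~\cite[\S12]{Milnor}.

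Our contribution is to apply this substitution to the residual functional and to pair it with the positive weight $|f'|+\eta$. This simplifies the argument of~\cite{ETO} in four places:
\begin{itemize}
\item The lower bound in~\cite{ETO} selects a sonic crossing of each trial function, decomposes the flux orthogonally about a broken line through that point, and optimizes over the point. We keep the orthogonal decomposition, but about one fixed straight line.

\item The upper bound in~\cite{ETO} modifies the limit profile near its singularity and estimates the modification by Taylor expansion. We replace $|f'|$ by $|f'|+\eta$ in the substitution, which bounds the residual pointwise at once.

\item Uniform convergence in~\cite{ETO} requires identifying the inverse branch of $f$ away from the crossing and a separate argument near it. Here it follows from the continuity of a single inverse function.

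\item Loss of regularity in~\cite{ETO} follows from the asymptotics of the limit profile and weak compactness in $H^1$. We use one explicit inequality, valid for every trial function.
\end{itemize}
Nonattainment and parameter escape are then immediate, as they are in~\cite{ETO}. Section~\ref{sec:proof} contains the whole proof. Section~\ref{sec:consequences} records some by-products and is not needed for it.

\section{Transonic data: reduction to the Dirichlet energy}\label{sec:proof}

We first fix the notation and define the substitution, and then state and prove the theorem.

\subsection{The residual functional and the signed flux}\label{subsec:setting}

Assume that
\begin{equation}\label{eq:flux}
f\in C^2(\R),\qquad f''>0,\qquad \lim_{|z|\to\infty}f(z)=\infty .
\end{equation}
The \emph{sonic state} $\us$ is the only zero of $f'$. Subtracting a constant from $f$, we take $f(\us)=0$. For compressive transonic data $u_r<\us<u_\ell$, the admissible class and the loss are
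\[
\A:=\{u\in H^1(0,1):u(0)=u_\ell,\ u(1)=u_r\},
\qquad
J(u):=\tfrac12\|\partial_xf(u)\|^2 .
\]
Throughout, $\|\cdot\|$ is the norm of $L^2(0,1)$. We use the standard chain rule~\cite[Section~8.2]{Brezis}: if $G\in C^1(\R)$ and $u\in H^1(0,1)$, then $G(u)\in H^1(0,1)$ and $G(u)'=G'(u)u'$. In particular, $\int_0^1 g(u)u'\,dx=\int_{u(0)}^{u(1)}g(z)\,dz$ for every continuous $g$, whether or not $u$ is monotone.

The \emph{signed flux}
\[
\Phi(z):=\int_{\us}^z|f'(y)|\,dy=\sign(z-\us)\,f(z)
\]
is of class $C^1$ and is an increasing homeomorphism of $\R$. Put
\[
s:=f(u_\ell)+f(u_r)=\Phi(u_\ell)-\Phi(u_r),
\qquad
x^\dagger:=f(u_\ell)/s\in(0,1).
\]
The affine function from $\Phi(u_\ell)$ to $\Phi(u_r)$ on $[0,1]$ is $v^\dagger(x):=s(x^\dagger-x)$. Let $f_+$ and $f_-$ be the restrictions of $f$ to $[\us,\infty)$ and $(-\infty,\us]$. Then the continuous function
\begin{equation}\label{eq:profile}
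u^\dagger(x):=\Phi^{-1}\bigl(v^\dagger(x)\bigr)=
\begin{cases}
f_+^{-1}\bigl(s|x-x^\dagger|\bigr),& x\le x^\dagger,\\[2pt]
f_-^{-1}\bigl(s|x-x^\dagger|\bigr),& x> x^\dagger,
\end{cases}
\end{equation}
is the limit profile found in~\cite{ETO}. Its flux $s|x-x^\dagger|$ is not constant, so it is not a weak solution. Its residual is
\[
r^\dagger:=s\,\sign(x-x^\dagger).
\]

\subsection{Minimizing sequences and parameter escape}

\begin{theorem}[Transonic loss of regularity {\cite[Theorem~2]{ETO}}]\label{thm:main}
Assume \eqref{eq:flux}, $f(\us)=0$, and $u_r<\us<u_\ell$.
\begin{enumerate}
\item (Minimizing sequences) We have $\inf_{\A}J=\tfrac12s^2$, and no element of $\A$ attains this value. If $u_n\in\A$ and $J(u_n)\to\tfrac12s^2$, then
\[
u_n\to u^\dagger\ \text{uniformly on }[0,1],
\qquad
\|\partial_xf(u_n)-r^\dagger\|\to0,
\qquad
\|u_n'\|\to\infty .
\]
The limits satisfy $u^\dagger\in C^0([0,1])\setminus H^1(0,1)$ and $r^\dagger\in L^2(0,1)\setminus H^1(0,1)$.

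\item (Parameters) Suppose that $u_\theta\in\A$ for $\theta\in\R^N$, and that $\|u_\theta'\|$ is bounded on each ball $|\theta|\le R$. Then $J(u_{\theta_n})\to\tfrac12s^2$ implies $|\theta_n|\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) \emph{The infimum.} For $u\in\A$, the function $\Phi(u)-v^\dagger$ vanishes at both endpoints. Its derivative
\[
e(u):=|f'(u)|\,u'+s
\]
therefore has mean zero, and
\begin{equation}\label{eq:identity}
2J(u)=\|e(u)-s\|^2=s^2+\|e(u)\|^2 .
\end{equation}
Thus $J\ge\tfrac12s^2$. For $\eta>0$, the map $z\mapsto\Phi(z)+\eta z$ is a $C^1$ diffeomorphism of $\R$. Hence there is $u^\eta\in\A\cap C^1([0,1])$ for which $\Phi(u^\eta)+\eta u^\eta$ is affine, that is,
\begin{equation}\label{eq:competitor}
\bigl(|f'(u^\eta)|+\eta\bigr)(u^\eta)'=-(s+\eta L),
\qquad L:=u_\ell-u_r .
\end{equation}
This gives $|\partial_xf(u^\eta)|\le s+\eta L$, and letting $\eta\downarrow0$ proves $\inf_\A J=\tfrac12s^2$.

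\smallskip\noindent\emph{Convergence.} Let $\{u_n\}$ be a minimizing sequence. By \eqref{eq:identity},
\[
\|\Phi(u_n)-v^\dagger\|_{L^\infty}\le\|e(u_n)\|\longrightarrow0 .
\]
Since $\Phi^{-1}$ is uniformly continuous on bounded intervals, $u_n\to u^\dagger$ uniformly. In particular, $f(u_n(x^\dagger))\to0$. Direct integration gives $\int_0^1 r^\dagger\,\partial_xf(u_n)\,dx=s^2-2s f(u_n(x^\dagger))$, so
\[
\|\partial_xf(u_n)-r^\dagger\|^2=2J(u_n)-s^2+4s\,f(u_n(x^\dagger))\longrightarrow0 .
\]

\smallskip\noindent\emph{Loss of regularity.} Let $u\in\A$, and let $\eta>0$ satisfy $\eta\ge\|e(u)\|$. Multiply $s=e(u)-|f'(u)|u'$ by $-u'/(|f'(u)|+\eta)$ and integrate. The chain rule and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:blowup}
s\int_{u_r}^{u_\ell}\frac{dz}{|f'(z)|+\eta}
=\int_0^1\frac{|f'(u)|\,(u')^2-e(u)\,u'}{|f'(u)|+\eta}\,dx
\le\|u'\|^2+\|u'\| .
\end{equation}
Since $f\in C^2$, we have $|f'(z)|\le C|z-\us|$ on $[u_r,u_\ell]$, so the left-hand side tends to infinity as $\eta\downarrow0$. Taking $u=u_n$ and $\eta=\|e(u_n)\|+1/n$ proves $\|u_n'\|\to\infty$. No constant sequence can therefore be minimizing, and the infimum is not attained. It follows that $u^\dagger\notin H^1$, for otherwise $u^\dagger\in\A$ and $e(u^\dagger)=0$, making $u^\dagger$ a minimizer. Finally, the bounded function $r^\dagger$ is not in $H^1$ because it jumps at $x^\dagger$.

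\smallskip
(ii) Fix $R>0$. By (i), $\|u_{\theta_n}'\|>\sup_{|\theta|\le R}\|u_\theta'\|$ for all large $n$, and then $|\theta_n|>R$.
\end{proof}

\section{Consequences of the proof: rates and nonconvex fluxes}\label{sec:consequences}

The relations \eqref{eq:identity}--\eqref{eq:blowup} are explicit, and their derivations do not depend on convexity. We use each of these facts in turn.

\subsection{The rate at which regularity is lost}

For $\gamma>0$, let
\[
D(\gamma):=\inf\bigl\{\|u'\|^2:\ u\in\A,\ J(u)\le\tfrac12s^2+\gamma\bigr\}.
\]
Theorem~\ref{thm:main} says that $D(\gamma)\to\infty$ as $\gamma\downarrow0$. The functions $u^\eta$ show that the lower bound supplied by \eqref{eq:blowup} is optimal to leading order.

\begin{proposition}[Sharp growth of the $H^1$ seminorm]\label{prop:rate}
Under the assumptions of Theorem~\ref{thm:main},
\[
\lim_{\gamma\downarrow0}\frac{D(\gamma)}{\log(1/\gamma)}=\frac{s}{f''(\us)} .
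\]
\end{proposition}

\begin{proof}
Write $\kappa:=f''(\us)$ and $I(\eta):=\int_{u_r}^{u_\ell}(|f'(z)|+\eta)^{-1}dz$. Given $0<\tau<\kappa$, the function $|f'(z)|$ lies between $(\kappa-\tau)|z-\us|$ and $(\kappa+\tau)|z-\us|$ on some interval $[\us-\rho,\us+\rho]\subset[u_r,u_\ell]$ with $\rho>0$. The rest of $[u_r,u_\ell]$ contributes a bounded amount to $I(\eta)$. Since $\int_{-\rho}^{\rho}(c|t|+\eta)^{-1}dt=(2/c)\log(1+c\rho/\eta)$ for $c>0$, and $\tau$ is arbitrary,
\[
I(\eta)\sim\frac2\kappa\log\frac1\eta\qquad\text{as }\eta\downarrow0 .
\]

By \eqref{eq:identity}, every function in the definition of $D(\gamma)$ has $\|e(u)\|\le\sqrt{2\gamma}$. Hence \eqref{eq:blowup} gives
\[
D(\gamma)+\sqrt{D(\gamma)}\ge sI\bigl(\sqrt{2\gamma}\bigr)\sim\frac s\kappa\log\frac1\gamma ,
\]
so the lower limit of $D(\gamma)/\log(1/\gamma)$ is at least $s/\kappa$.

For the upper limit, \eqref{eq:competitor} and the chain rule yield
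\[
\|(u^\eta)'\|^2=(s+\eta L)\,I(\eta),
\qquad
e(u^\eta)=-\eta\bigl((u^\eta)'+L\bigr).
\]
Choose $\eta=\sqrt\gamma/\log(1/\gamma)$. The first formula gives $\|(u^\eta)'\|^2\sim(s/\kappa)\log(1/\gamma)$, and the second then gives $\|e(u^\eta)\|^2=O\bigl(\gamma/\log(1/\gamma)\bigr)$. By \eqref{eq:identity}, $J(u^\eta)\le\tfrac12s^2+\gamma$ for small $\gamma$, so $D(\gamma)\le\|(u^\eta)'\|^2$.
\end{proof}

When the parameters control the Lipschitz constant of the trial function, identity \eqref{eq:identity} can give an algebraic rate of escape.

\begin{example}[A rate of parameter escape for the Burgers flux]\label{ex:burgers}
Let $f(u)=u^2/2$, $u_\ell=1$ and $u_r=-1$, so that $s=1$. Suppose that $u\in\A$ has Lipschitz constant $K$ and loss $J(u)=\tfrac12+\gamma$. Then $K\ge2$, and $u$ has a zero $x_0$ at distance at least $1/K$ from both endpoints. For almost every $x$ with $|x-x_0|\le K^{-2}$,
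\[
e(u)=1+|u|u'\ge1-K^2|x-x_0|\ge0 .
\]
Squaring and integrating gives $2\gamma=\|e(u)\|^2\ge2/(3K^2)$, or $K\ge(3\gamma)^{-1/2}$.

The networks used for this problem in~\cite{ETO} are
\[
u_\theta(x)=1-2x+x(1-x)\sum_{j=1}^m c_j\tanh(a_jx+b_j).
\]
As observed there, differentiation gives $K\le2+\sum_j|c_j|(1+|a_j|)$, and this sum diverges along minimizing sequences. The estimate above supplies a rate that does not depend on the width $m$:
\[
\sum_{j=1}^m|c_j|(1+|a_j|)\ge\Bigl(3\bigl(J(u_\theta)-\tfrac12\bigr)\Bigr)^{-1/2}-2 .
\]
\end{example}

\subsection{The role of convexity}

For a general flux, the number $s$ becomes the total variation of $f$ between the boundary values. We keep the definitions of $\A$ and $J$.

\begin{proposition}[Attainment for a general flux]\label{prop:general}
Let $f\in C^2(\R)$ be constant on no interval of positive length, and let $u_\ell\ne u_r$. Let $\Phi$ be a primitive of $|f'|$, and set
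\[
s:=|\Phi(u_\ell)-\Phi(u_r)|,
\qquad
v^\dagger(x):=(1-x)\Phi(u_\ell)+x\Phi(u_r).
\]
Then $\inf_\A J=\tfrac12s^2$, and all minimizing sequences $\{u_n\}$ converge uniformly to $u^\dagger:=\Phi^{-1}(v^\dagger)$. The infimum is attained if and only if $f'$ has no zero in the closed interval between $u_r$ and $u_\ell$. If there is such a zero, then $\|u_n'\|\to\infty$ and $u^\dagger\notin H^1(0,1)$.
\end{proposition}

\begin{proof}
After the reflection $x\mapsto1-x$ if necessary, $u_r<u_\ell$. The derivations of \eqref{eq:identity}--\eqref{eq:blowup} use only $\Phi'=|f'|$ and $s=\Phi(u_\ell)-\Phi(u_r)$. They remain valid and give the infimum as before. The map $\Phi$ is strictly increasing, so it is a homeomorphism onto an open interval. Its inverse is uniformly continuous on a compact neighborhood of $v^\dagger([0,1])$, which gives the uniform convergence.

If $f'$ has no zero in $[u_r,u_\ell]$, then $u^\dagger$ is of class $C^1$ and is a minimizer by \eqref{eq:identity}. If $f'(z_0)=0$ for some $z_0\in[u_r,u_\ell]$, then $|f'(z)|\le C|z-z_0|$ on that interval. The left-hand side of \eqref{eq:blowup} again diverges as $\eta\downarrow0$, and the remaining assertions follow as in Theorem~\ref{thm:main}.
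\end{proof}

\section{Conclusion}\label{sec:conclusion}

The squared residual of $\partial_xf(u)=0$ does not depend on the sign of $f'$. The flux can therefore be replaced by the increasing function $\Phi$, and the loss in excess of its infimum becomes half the squared $H^1$ seminorm of $\Phi(u)-v^\dagger$. Under the assumptions of Theorem~\ref{thm:main}, minimizing sequences converge because $\Phi^{-1}$ is continuous, and they leave every bounded subset of $H^1$ because $1/|f'|$ is not integrable at the sonic state. The reduction relies on the equation being scalar, stationary, one-dimensional and source-free. With a source or a time derivative, the sign of $f'$ enters the loss, and the argument does not apply as it stands.

\end{document}
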